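# When Must the Bandwidth of a Robust Kernel Density Estimator Vanish?

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust kernel density estimator (RKDE) is known to be $L^1$ consistent, for square integrable densities and a class of strictly convex losses, when $\sigma\to0$ and $n\sigma^d\to\infty$. For the ordinary kernel density estimator these bandwidth conditions are necessary at every density. We ask whether the same holds for the RKDE, with kernels that are Gaussian scale mixtures.

For convex losses of Huber type, even ones chosen from the data, the conditions are necessary and sufficient at every density if $d\ge2$, or if $d=1$ and the kernel is a Cauchy scale mixture. They are not necessary if $d=1$ and the kernel has tail mass $o(1/t)$. In that case, for each loss covered by the known consistency theorem and each sufficiently small fixed bandwidth, we construct a density at which the RKDE is consistent. The error is $O(n^{-1/2})$ if the kernel has a finite moment of order greater than one. With the Gaussian kernel and the nonconvex Welsch loss, a fixed bandwidth gives consistency at some density in every dimension.

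**Keywords:** Kernel Density Estimation, Robust Estimation, Necessary Conditions, Superefficiency

## 1. Introduction

Suppose $X_1,X_2,\ldots$ are drawn independently from a density $f$ on $\mathbb R^d$, and write $\mu_n$ for the empirical measure. Throughout, $k_1$ is a bounded density that is a mixture of the Gaussian densities $N(0,sI)$, $s>0$, and $k_\sigma(x)=\sigma^{-d}k_1(x/\sigma)$. This is the kernel class of Kim and Scott (2012). It contains the Gaussian, Laplacian and Student kernels.

We abbreviate $k=k_\sigma$ and $K=k_\sigma(0)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ and let $\Phi(x)=k(\cdot-x)$. If $g=k*\nu$ for a probability measure $\nu$, then

$$\|g\|_{\mathcal H}^2=\int g\,d\nu,\qquad \|\Phi(x)-g\|_{\mathcal H}^2=K+\|g\|_{\mathcal H}^2-2g(x)\le 2K. \tag{1}$$

The kernel density estimator (KDE) is $\bar f_\sigma^n=k*\mu_n$.

By a *loss* we mean $\rho(x)=\int_0^x\psi$, where $\psi(x)=x\varphi(x)$ and $\varphi:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing. A loss is of *Huber type* if it is also convex, that is, if $\psi$ is nondecreasing. The RKDE $f_\sigma^n$ is a measurably chosen global minimizer over $\mathcal H$ of

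$$J^n(g)=\int\rho\left(\|\Phi(x)-g\|_{\mathcal H}\right)d\mu_n(x).$$

Setting the gradient to zero gives the representer theorem of Kim and Scott (2012):

$$f_\sigma^n=\sum_{i=1}^n\alpha_i\Phi(X_i),\qquad \alpha_i\propto\varphi\left(\|\Phi(X_i)-f_\sigma^n\|_{\mathcal H}\right),\qquad\sum_i\alpha_i=1. \tag{2}$$

Vandermeulen and Scott (2013) proved that $\|f_\sigma^n-f\|_1\xrightarrow{p}0$ for $f\in L^2$ and a subclass of the Huber type losses, provided that

$$\sigma\to0\quad\text{and}\quad n\sigma^d\to\infty. \tag{3}$$

We study whether (3) can be weakened. For the KDE, the condition $\sigma\to0$ is forced because $k*f=f$ is impossible. That argument does not carry over. The weights in (2) favor points where the estimate is high, so they sharpen the distribution before the kernel smooths it, and the two effects might cancel exactly.

For Huber type losses we show that they never cancel when $d\ge2$ or the kernel is a univariate Cauchy mixture (Theorem 1). On the line, with kernels of tail mass $o(1/t)$, they cancel at some density for every loss of Vandermeulen and Scott (Theorem 4). Convexity cannot be dropped from Theorem 1 in any dimension $d\ge2$ (Theorem 8).

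### 1.1. Related Work

Devroye (1983) proved the following for every kernel that is a density. Condition (3) implies $\|\bar f_\sigma^n-f\|_1\xrightarrow{p}0$ for all $f$, and this convergence for a single $f$ implies (3). We use this theorem, and it is the model for Theorem 1. Devroye and Penrod (1984) showed that on the line, with a bounded, even, compactly supported density as kernel, no density and no bandwidth give the KDE an expected $L^1$ error of smaller order than $n^{-2/5}$.

The closest result for the RKDE is the sufficiency theorem of Vandermeulen and Scott (2013). Later consistency results in robust density estimation concern other estimators and use vanishing bandwidths (Vandermeulen and Scott, 2014; Humbert et al., 2020). Cruz Cortés and Scott (2017) obtain consistency at a fixed bandwidth with an estimator designed for that purpose, which fits signed weights by minimizing an estimate of the $L^2$ error.

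Our examples solve an equation of the form $f=k*G(f)$. Such equations describe solitary waves in lattices (Friesecke and Wattis, 1994), and Herrmann and Matthies (2019) construct unimodal solutions variationally, with a free eigenvalue. Here the mass of $f$ is prescribed and $G$ itself depends on $f$, so we use a fixed point argument.

## 2. Necessity of the Bandwidth Conditions

In this section $\sigma$ is a deterministic function of $n$. We assume:

(K) Either $d\ge2$, or $d=1$ and $k_1$ is a scale mixture of centered Cauchy densities.

**Theorem 1** *Assume (K). Let the loss be of Huber type, and allow it to depend on $n$ and on the sample. The following are equivalent:*

*(i) $\|f_\sigma^n-f\|_1\xrightarrow{p}0$ for some density $f$;*

*(ii) $\|f_\sigma^n-f\|_1\xrightarrow{p}0$ for every density $f$;*

*(iii) $\sigma\to0$ and $n\sigma^d\to\infty$.*

The proof compares how much the weights can vary with how much they would have to vary to undo the smoothing. For $0\le M<1$ define

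$$\kappa(M)=\frac{\sqrt{1+M^2}}{1-M}.$$

**Lemma 2** *Let the loss be of Huber type and let $X_1,\ldots,X_n$ be distinct, with $n\ge2$. Put $g=f_\sigma^n$ and $M=\|g\|_\infty/K$. Then $M<1$, and:*

*(a) $\max_i\alpha_i\le\kappa(M)\min_i\alpha_i$, and hence $\|g-\bar f_\sigma^n\|_1\le\kappa(M)-1$;*

*(b) $\displaystyle\int\frac{g(x)-\|g\|_{\mathcal H}^2}{\|\Phi(x)-g\|_{\mathcal H}}\,d\mu_n(x)\ge0$;*

*(c) $M^2\le8\|\bar f_\sigma^n\|_{\mathcal H}/\sqrt K$.*

Part (c) plays the role of Lemma 7 of Vandermeulen and Scott (2013). The next lemma is the main step, and it involves only the kernel.

**Lemma 3** *Assume (K). Let $p$ be a density, $f=k*p$ and $M=\|f\|_\infty/K$. If $\theta f\le p\le\theta\beta f$ almost everywhere for constants $\theta,\beta>0$, then $\beta>\kappa(M)$.*

**Proof Sketch** Write $p=\theta f+(1-\theta)q$, where $q$ is a density. Iterating $f=\theta\,k*f+(1-\theta)\,k*q$ gives

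$$f=R_\theta*q,\qquad R_\theta=\sum_{j\ge1}(1-\theta)\theta^{j-1}k^{*j}. \tag{4}$$

If $\beta$ is small, then $q$ has low height. Under (K), the height of $k^{*j}$ is at most $K/j$. Together these facts prevent $R_\theta*q$ from reaching the height $MK$. Complete proofs of all lemmas are in the appendix. ■

**Proof of Theorem 1** Write $g_n=f_\sigma^n=k_\sigma*\nu_n$, where $\nu_n=\sum_i\alpha_i\delta_{X_i}$, and let $M_n=\|g_n\|_\infty/K$. Clearly (ii) implies (i).

Assume (iii). By dominated convergence,

$$\frac{\mathbb E\|\bar f_\sigma^n\|_{\mathcal H}^2}{K}\le\frac1n+\frac{\mathbb E\,k_1((X_1-X_2)/\sigma)}{k_1(0)}\to0.$$

Lemma 2(c) gives $M_n\xrightarrow{p}0$. Lemma 2(a) and Devroye's theorem then give (ii).

Now assume (i), and suppose $\sigma\not\to0$. Pass to a subsequence along which $\sigma\to\sigma_0\in(0,\infty]$ and $\|g_n-f\|_1\to0$ almost surely. Fix a sample path on which this convergence holds, the points are distinct, and $\mu_n\to f\,dx$ weakly. If $\sigma_0=\infty$, then $g_n\to0$ uniformly, which is impossible. So $\sigma_0$ is finite.

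Symmetry of the kernel gives $\nu_n\{|x|>t\}\le2\int_{|x|>t}g_n$, so $(\nu_n)$ is tight. Along a further subsequence, $\nu_n\to\nu$ weakly and $g_n\to k_{\sigma_0}*\nu$ uniformly. We may therefore take $f=k_{\sigma_0}*\nu$. With $K_0=k_{\sigma_0}(0)$, we have $M_n\to M=\|f\|_\infty/K_0$.

Suppose $M<1$. By Lemma 2(a),

$$\theta_n\mu_n\le\nu_n\le\theta_n\kappa(M_n)\mu_n$$

for some $\theta_n\in[1/\kappa(M_n),1]$. In the limit, $\nu$ has a density $p$ with $\theta f\le p\le\theta\kappa(M)f$ for some $\theta>0$. This contradicts Lemma 3.

Suppose $M=1$. Then $f$ attains the value $K_0$ at some $x_0$, so $\nu=\delta_{x_0}$ and $\|g_n\|_{\mathcal H}^2=\int g_n\,d\nu_n\to K_0$. The integrands in Lemma 2(b) are uniformly bounded, by the Cauchy-Schwarz inequality. Outside any neighborhood of $x_0$ they converge uniformly to $-\sqrt{(K_0-f(x))/2}$. Since $f\,dx$ has no atom, the integrals have a negative limit. This contradicts Lemma 2(b).

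Hence $\sigma\to0$. Next fix $\varepsilon>0$. By uniform continuity of $k_1$, there is $\delta>0$ such that $M_n\ge\varepsilon$ implies $g_n\ge\varepsilon K/2$ on a ball of radius $\delta\sigma$. The mass of $g_n$ on that ball is bounded below independently of $n$, while the mass of $f$ on such balls tends to zero uniformly. So (i) implies $M_n\xrightarrow{p}0$. By Lemma 2(a) the KDE is consistent at $f$, and Devroye's theorem gives $n\sigma^d\to\infty$. ■

## 3. Consistency with a Fixed Bandwidth

From here on, $\sigma$ and the loss do not depend on $n$.

### 3.1. Previous Results

The conditions (B1)–(B6) of Vandermeulen and Scott (2013) say, in our terms, that $\rho$ is a strictly convex loss, that $\psi$ is bounded, and that $\psi'$ exists and is nonincreasing on $(0,\infty)$. One such loss is $\sqrt{1+x^2}-1$.

Those authors also observe that the minimizer of the population risk

$$J(g)=\int\rho\left(\|\Phi(x)-g\|_{\mathcal H}\right)f(x)\,dx$$

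is the convolution of $k$ with a reweighted version of $f$. We look for densities that this operation leaves unchanged. For a probability measure $\nu$, define a density $T\nu$ by

$$T\nu=\frac{fw}{\int fw},\qquad\text{where } f=k*\nu,\quad w(x)=\varphi\left(\|\Phi(x)-f\|_{\mathcal H}\right).$$

We call $f=k*p$ *self-reproducing* if $Tp=p$.

### 3.2. Consistency Theorems and Proofs

**Theorem 4** *Let $d=1$, and suppose $t\int_{|x|>t}k_1\to0$ as $t\to\infty$. Let $\rho$ satisfy (B1)–(B6), and fix any $\sigma>0$ with $\varphi(\sqrt K)<\varphi(0)$. Then there is a continuous, even, unimodal density $f$ such that*

$$\mathbb E\|f_\sigma^n-f\|_1\to0.$$

*If $\int|x|^sk_1<\infty$ for some $s>1$, then $\mathbb E\|f_\sigma^n-f\|_1=O(n^{-1/2})$.*

The condition on $\sigma$ says that $\rho$ is not quadratic on $[0,\sqrt K]$. It holds for all small $\sigma$ because $\psi$ is bounded, and for every $\sigma$ when $\rho(x)=\sqrt{1+x^2}-1$. Some such condition is needed, since the RKDE equals the KDE if $\rho$ is quadratic on $[0,\sqrt{2K}]$.

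**Lemma 5** *Under the hypotheses of Theorem 4 there is an even, unimodal, self-reproducing density $f$. If $\int|x|^sk<\infty$ for some $s\in(1,2]$, then $\int|x|^sf<\infty$.*

**Lemma 6** *If $\rho$ satisfies (B1)–(B6) and $f$ is self-reproducing, then there is $C$ such that for all $n$,*

$$\mathbb E\|f_\sigma^n-f\|_1\le\frac C{\sqrt n}+C\int\min\left\{f,\sqrt{(k*f)/n}\right\}.$$

**Proof of Theorem 4** Take $f$ from Lemma 5. The bound of Lemma 6 tends to zero by dominated convergence. Under the moment assumption we may take $s\le2$, and then $k*f$ has a finite moment of order $s$. The rate follows from

$$\left(\int\sqrt{k*f}\right)^2\le\int(1+|x|)^{-s}dx\int(1+|x|)^s(k*f)(x)\,dx<\infty.\qquad■$$

Theorems 1 and 4 settle the question for the three standard kernel families.

**Corollary 7** *Let $\rho$ satisfy (B1)–(B6), and let the kernel be Gaussian, Laplacian or Student. Then (3) is necessary for consistency at every density if and only if $d\ge2$ or the kernel is Student with at most one degree of freedom. In all other cases, some fixed bandwidth gives expected $L^1$ error $O(n^{-1/2})$ at some density.*

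**Proof** For $1/2<b<1$,

$$(1+x^2)^{-b}=\frac{\sin\pi b}{\pi}\int_0^\infty\frac{s^{-b}\,ds}{1+s+x^2}.$$

So a univariate Student kernel with at most one degree of freedom satisfies (K). Every other univariate kernel in the list has a finite moment of order greater than one. ■

The last theorem shows that Theorem 1 depends on convexity.

**Theorem 8** *Let $d\ge1$, let the kernel be Gaussian, and let $\rho(x)=1-e^{-x^2/2}$. For every sufficiently small fixed $\sigma$ there is a density $f$ such that $\|f_\sigma^n-f\|_1\to0$ almost surely.*

For this loss a self-reproducing density is a priori only a stationary point of $J$. We need it to be the global minimizer.

**Lemma 9** *In the setting of Theorem 8, for every sufficiently small $\sigma$ there is a density $f\in\mathcal H$ that is the unique minimizer of its own population risk $J$.*

**Proof of Theorem 8** Take this $f$, and fix a sample path with $\mu_n\to f\,dx$ weakly. By (1) and (2), $f_\sigma^n=k*\nu_n$ with $\nu_n\le e^K\mu_n$. Thus every subsequence has a further subsequence with $\nu_n\to\nu$ weakly. Along it, $f_\sigma^n\to k*\nu$ in $\mathcal H$, and also in $L^1$ by Scheffé's lemma. Since $\rho$ is Lipschitz, the inequality $J^n(f_\sigma^n)\le J^n(f)$ gives $J(k*\nu)\le J(f)$ in the limit. Hence $k*\nu=f$. ■

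### 3.3. Proof Sketches

**Proof Sketch of Lemma 5** A fixed point theorem solves $p=(1-\varepsilon)Tp+\varepsilon k$. The difficulty is to keep the solutions from spreading out as $\varepsilon\to0$. If they did spread, the weak law of large numbers applied to (4) would show that a rescaled limit $F$ satisfies $F=\gamma F^2$ for a constant $\gamma>0$. The solutions would then have a long plateau. On that plateau, reweighting amplifies the increments of $f$ by more than smoothing can damp them. This is incompatible with the increments having one sign. ■

**Proof Sketch of Lemma 9** For small $\sigma$, reweighting concentrates near the origin, and this yields a self-reproducing density close to $\Phi(0)$. A rearrangement argument shows that every minimizer of $J$ is radially decreasing and close to $\Phi(0)$. Among even functions close to $\Phi(0)$, the function $\log(1-J)$ is strictly concave. ■

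## 4. Discussion

Under (K), the bandwidth conditions of Vandermeulen and Scott (2013) cannot be relaxed at even one density, however the Huber type loss is tuned. Their assumption $f\in L^2$, on the other hand, can be removed.

On the line with a Gaussian kernel, the RKDE attains the parametric rate at certain densities without shrinking its bandwidth. Those densities depend on the kernel, the loss and the bandwidth. The result is therefore one of superefficiency, and it gives no uniform gain over a smoothness class.

Two questions remain open. We do not treat univariate kernels that are neither Cauchy mixtures nor of tail mass $o(1/t)$. We also do not know whether the density in Theorem 4 is unique up to translation.

## Appendix A. Proofs of Lemmas

The letter $C$ denotes positive constants whose value may change from line to line.

### A.1. Necessity Proofs

**Proof of Lemma 2** All weights are positive and $k<K$ away from the origin, so $M<1$. Put $E=\|g\|_{\mathcal H}^2$ and $r_i=\|\Phi(X_i)-g\|_{\mathcal H}$. By the Cauchy-Schwarz inequality and (1), $M^2K\le E\le MK<K$.

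(a) If $r_i\le r_j$, monotonicity of $\varphi$ and $\psi$ gives $1\le\alpha_i/\alpha_j\le r_j/r_i$. By (1),

$$\frac{r_j^2}{r_i^2}\le\frac{K+E}{K+E-2MK}\le\frac{1+M^2}{(1-M)^2}.$$

It follows that $1/\kappa(M)\le n\alpha_i\le\kappa(M)$, which gives the $L^1$ bound.

(b) Let $a_i=(g(X_i)-E)/r_i$ and $r_0=\sqrt{K-E}>0$. Taking the inner product of $\sum_i\varphi(r_i)(\Phi(X_i)-g)=0$ with $g$ gives $\sum_i\psi(r_i)a_i=0$. Since $r_i^2-r_0^2=-2r_ia_i$ and $\psi$ is nondecreasing, we have $\psi(r_i)a_i\le\psi(r_0)a_i$. Hence $\sum_ia_i\ge0$.

(c) Let $m=\mu_n\{g>E/2\}$. By Markov's inequality,

$$m\le2\langle g,\bar f_\sigma^n\rangle_{\mathcal H}/E\le2\|\bar f_\sigma^n\|_{\mathcal H}/\sqrt E.$$

We always have $a_i\le\sqrt E$, and $a_i\le-E/(2\sqrt{2K})$ when $g(X_i)\le E/2$. So (b) gives $(1-m)\sqrt{E/K}\le2\sqrt2\,m$, and therefore $\sqrt{E/K}\le4m$. Thus $M^2\le E/K\le8\|\bar f_\sigma^n\|_{\mathcal H}/\sqrt K$. ■

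**Lemma 10** *Assume (K), and let $q$ be a density with $q\le K/v$, where $v>0$. Then*

$$k^{*j}*q\le\frac K{aj+bv}\qquad(j\ge1)$$

*holds with $(a,b)=(1,0)$. It also holds with $(a,b)=(1,1/2)$ if $d\ge2$, and with $(a,b)=(8/\pi^2,\,2-4/\pi)$ if $d=1$.*

**Proof** Let $h$ be a centered isotropic Gaussian density if $d\ge2$, and a centered Cauchy density if $d=1$. Put $\tau=h(0)$, and let $P(u)$ be the mass of $h$ on the centered ball of volume $u$. We first show that

$$P(u)\le\frac{\tau u}{a+b\tau u}. \tag{5}$$

This is trivial for $(a,b)=(1,0)$.

In the Gaussian case, $P'(u)=\tau\exp(-Cu^{2/d})$. Since $2/d\le1$, we have $P'(u+t)\ge P'(u)P'(t)/\tau$. Integrating over $t>0$ gives $1-P(u)\ge P'(u)/\tau$. Hence

$$P(u)\le1-e^{-\tau u}\le\frac{\tau u}{1+\tau u/2}.$$

In the Cauchy case, $P(u)=\frac2\pi\arctan(\pi\tau u/2)$. With $b'=2b/\pi$, inequality (5) says that

$$\Delta(y)=\frac y{a+b'y}-\arctan y\ge0\qquad(y\ge0).$$

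Since $a+b'=4/\pi$, we have $\Delta(0)=\Delta(1)=0$. The derivative $\Delta'$ has the sign of $a(1+y^2)-(a+b'y)^2$. This quadratic has positive leading coefficient, and its roots are $1$ and $(a-a^2)/(a-b'^2)\in(0,1)$. So $\Delta$ increases, then decreases to $\Delta(1)=0$, and then increases. This proves (5).

Among densities $q\le K/v$, the value $(h*q)(x)$ is largest when $q$ is uniform on the ball of volume $v/K$ about $x$. Therefore

$$h*q\le\frac KvP(v/K)\le\frac{\tau}{a+b\tau v/K}. \tag{6}$$

The kernel $k$ is a mixture of densities $h$. Let $s$ be the variance parameter in the Gaussian case and the scale in the Cauchy case, so that $\tau(s)=(2\pi s)^{-d/2}$ or $\tau(s)=1/(\pi s)$. Then $k^{*j}$ is the mixture with parameter $s_1+\cdots+s_j$, where the $s_i$ are iid and $\mathbb E\tau(s_i)=K$. By homogeneity and convexity,

$$\tau(s_1+\cdots+s_j)\le j^{-2}\sum_i\tau(s_i),$$

and the right side has expectation $K/j$. The last expression in (6) is increasing and concave in $\tau$, so Jensen's inequality finishes the proof. ■

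**Proof of Lemma 3** Since $p$ is a density and $f$ attains its maximum, $0<M<1$. Integrating the hypothesis gives $\theta\le1\le\theta\beta$. If $\theta=1$, then $p=k*p$. This is impossible, because the characteristic function of $k$ has modulus less than one away from the origin. So $\theta<1<\beta$.

Define

$$q=\frac{p-\theta f}{1-\theta},\qquad\omega=\frac\theta{1-\theta},\qquad v=\frac1{\omega(\beta-1)M}.$$

Then $q$ is a density and $q\le\omega(\beta-1)f\le K/v$. Identity (4) holds pointwise, since the remainder after $j$ iterations is at most $\theta^jK$. By Lemma 10 and the Cauchy-Schwarz inequality,

$$M\le\sum_{j\ge1}\frac{(1-\theta)\theta^{j-1}}{aj+bv}=\frac1a\int_0^1t^{bv/a}\,\frac{1-\theta}{1-\theta t}\,dt\le\sqrt{\frac{1-\theta}{a^2+2abv}}.$$

Put $z=a^2+2abv$. The last inequality reads $M^2(1+\omega)\le1/z$, so

$$\frac M{\beta-1}=v\omega M^2\le v\left(\frac1z-M^2\right). \tag{7}$$

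Since $\kappa(M)-1\le M(1+M/2)/(1-M)$, it suffices to show that the right side of (7) is less than $(1-M)/(1+M/2)$.

If $v\le1/3$, take $(a,b)=(1,0)$. The right side of (7) is at most $(1-M^2)/3$. This suffices because $(1+M)(1+M/2)<3$.

If $v>1/3$, take the other pair from Lemma 10. In the Cauchy case, $0.65<a^2<1$ and $2ab>1.17$. In both cases $z\ge1$, and therefore

$$\begin{aligned}2ab\,v\left(\frac1z-M^2\right)&=1+a^2M^2-a^2\left(\frac1z+zM^2\right)-(1-a^2)zM^2\\&\le1+a^2M^2-2a^2M-(1-a^2)M^2\\&=(1-M)\left(1-(2a^2-1)M\right).\end{aligned}$$

For $d\ge2$, this bounds (7) by $(1-M)^2$, which suffices. For $d=1$, it bounds (7) by $(1-M)(1-0.3M)/1.17$. This suffices because $(1-0.3M)(1+M/2)\le16/15<1.17$. ■

### A.2. Fixed Bandwidth Proofs

Let $\mathcal U$ be the set of mixtures of uniform distributions on centered balls, including the point mass at $0$. It is convex and weakly closed, and its densities are the radially nonincreasing ones.

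For $\nu\in\mathcal U$, the density $k*\nu$ is radial and strictly decreasing in $|x|$. On the line this follows from $k(x+a)<k(x-a)$ for $x,a>0$, and in higher dimensions by slicing balls into intervals. By (1), $T$ maps $\mathcal U$ into itself.

Weak convergence of $\nu$ implies convergence of $k*\nu$ in $\mathcal H$, uniformly, and in $L^1$. Since $\varphi$ is continuous and positive on $[0,\sqrt{2K}]$, the map $T$ is weakly continuous.

**Proof of Lemma 5**

*Step 1: a perturbed equation.* Let $m(\nu)=\int|x|^{1/2}d\nu$. The tail assumption gives $m(k)<\infty$. For $\nu\in\mathcal U$, the weight $w$ is nonincreasing in $|x|$. Chebyshev's association inequality therefore gives

$$m(T\nu)\le m(k*\nu)\le m(\nu)+m(k).$$

For $0<\varepsilon<1$, the map $\nu\mapsto(1-\varepsilon)T\nu+\varepsilon k$ thus preserves the weakly compact convex set $\{\nu\in\mathcal U:m(\nu)\le m(k)/\varepsilon\}$. By the Schauder-Tychonoff theorem it has a fixed point $p$. Put $f=k*p$. We suppress the dependence on $\varepsilon$.

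Let $A=K+\|f\|_{\mathcal H}^2\in[K,2K]$. For $0\le t\le\|f\|_\infty$ define

$$D(t)=\frac{\varphi(\sqrt{A-2t})}{\varphi(\sqrt A)}-1,\qquad 1-c=\frac{(1-\varepsilon)\varphi(\sqrt A)}{\int fw},\qquad G(t)=(1-c)\,t\,(1+D(t)).$$

Then $\varepsilon\le c<1$, and

$$p=G(f)+\varepsilon k=(1-c)f+cq,\qquad q=\frac{(1-c)fD(f)+\varepsilon k}c. \tag{8}$$

Here $q$ is a density, and $f=R_{1-c}*q$ as in (4).

We next bound $D$. A monotone derivative is continuous, so $\varphi$ is $C^1$ on $(0,\infty)$. The function

$$-x^2\varphi'(x)=\int_0^x\left(\psi'(t)-\psi'(x)\right)dt$$

is nondecreasing. It is positive at some $x_0<\sqrt K$, because $\varphi(\sqrt K)<\varphi(0)$. Hence $D'$ lies between two positive constants for $t\le(K-x_0^2)/2$. Also, $D$ is nondecreasing and uniformly bounded, and $\|f\|_\infty\le K$. It follows that

$$t/C\le D(t)\le Ct, \tag{9}$$

with $C$ independent of $\varepsilon$.

Steps 2 and 3 show that $c$ stays away from zero. Suppose instead that $c\to0$ along some sequence of values of $\varepsilon$.

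*Step 2: spreading forces a plateau.* Integrating (8) and using (9) gives $\int f^2\le Cc$. The functions $f$ share the modulus of continuity of $k$, so $\|f\|_\infty\to0$. By (1), $A\to K$. Therefore, uniformly on $[0,\|f\|_\infty]$,

$$D'(t)=\gamma+o(1),\qquad\gamma=-\frac{\varphi'(\sqrt K)}{\sqrt K\,\varphi(\sqrt K)}>0. \tag{10}$$

Consider the densities $F_c(y)=f(y/c)/c$ and $Q_c(y)=q(y/c)/c$. We have $\int F_c^2\le C$, and unimodality gives $F_c(y)\le1/(2|y|)$. By (8) and (10),

$$Q_c(y)=(\gamma+o(1))F_c(y)^2+\frac\varepsilon c\cdot\frac{k(y/c)}c. \tag{11}$$

In particular, the densities $Q_c$ are tight.

Let $S_j$ be a random walk with step density $k$, and let $N$ be an independent geometric variable with mean $1/c$. By (4), $F_c$ is the convolution of $Q_c$ with the law of $cS_N$. For a symmetric step $Y$ with $t\,\mathbb P(|Y|>t)\to0$, the weak law $S_j/j\xrightarrow{p}0$ holds (Feller, 1971, Section VII.7). Since $N\xrightarrow{p}\infty$ and $cN$ is tight, $cS_N\xrightarrow{p}0$. So the $F_c$ are tight and have the same weak limits as the $Q_c$.

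By Helly's selection theorem, $F_c\to F$ almost everywhere along a subsequence, with $F$ even and nonincreasing on $(0,\infty)$. Tightness and the $L^2$ bound give convergence in $L^1$, so $\int F=1$. Bounded convergence in (11), on compact sets away from $0$, gives $F=\gamma F^2$ almost everywhere. Hence $F$ is the uniform density on $[-\gamma/2,\gamma/2]$.

Put $\ell=\gamma/(10c)$. By monotonicity,

$$f=(1+o(1))\,c/\gamma\quad\text{uniformly on }[\ell,4\ell].$$

At these values of $f$, (10) gives

$$G'(t)=(1-c)\left(1+(2\gamma+o(1))t\right)=1+c+o(c). \tag{12}$$

*Step 3: a plateau is impossible.* We use the familiar fact that the increments of a unimodal wave solve a linear equation with a positive kernel on the half-line (compare Herrmann and Matthies, 2020). Let

$$\eta(x)=f(x-1)-f(x+1),\qquad\zeta(x)=p(x-1)-p(x+1).$$

Both functions are odd, and $\eta=k*\zeta$. On $(0,\infty)$ we have $\eta>0$ and $\zeta\ge0$. For small $c$, (8) and (12) give $\zeta\ge(1+c/2)\eta$ on $I=[2\ell,3\ell]$.

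The kernel $\tilde k(x,y)=k(x-y)-k(x+y)$ is symmetric and nonnegative for $x,y>0$. Thus, for $x\in I$,

$$\eta(x)=\int_0^\infty\tilde k(x,y)\zeta(y)\,dy\ge(1+c/2)\int_I\tilde k(x,y)\eta(y)\,dy.$$

Let $h$ be the odd function whose restriction to $(0,\infty)$ is the symmetric tent of height one on $I$. Then $\|h\|_2^2=2\ell/3$. As in Schur's test, we use

$$2h(x)h(y)\le h(x)^2\frac{\eta(y)}{\eta(x)}+h(y)^2\frac{\eta(x)}{\eta(y)}$$

to obtain

$$\int h\,(k*h)=2\iint_{I\times I}\tilde k(x,y)h(x)h(y)\,dx\,dy\le\frac{\|h\|_2^2}{1+c/2}.$$

Consequently

$$\|h\|_2^2-\int h\,(k*h)\ge\frac{2\ell}3\cdot\frac c{2+c}\to\frac\gamma{30}>0.$$

On the other hand, the left side equals

$$\frac12\int k(y)\|h(\cdot+y)-h\|_2^2\,dy\le C\ell\,\mathbb E\min\{Y^2/\ell^2,1\}=\frac{2C}\ell\int_0^\ell t\,\mathbb P(|Y|>t)\,dt,$$

which tends to zero. This is a contradiction.

*Step 4: removing the perturbation.* We now know that $c\ge c_0>0$. By (8), (9) and $f(x)\le1/(2|x|)$, we have $q\le C/x^2+k$. So the densities $q$ are tight. The densities $R_{1-c}$ are also tight, and hence so are $f$ and $p$. Any weak limit of $p$ as $\varepsilon\to0$ lies in $\mathcal U$ and satisfies $Tp=p$.

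For this limit, (8) and (9) hold with $\varepsilon=0$, and $c>0$ because $D(f)>0$. Thus $f=R_{1-c}*q$, and

$$|x|q(x)\le C|x|f(x)^2\le Cf(x).$$

Suppose $k$ has a finite moment of order $s\in(1,2]$. Then so does $R_{1-c}$. The last display shows that $q$ has a finite first moment, and therefore so does $f$. Applying the display again shows that $q$ has a finite second moment. Hence $\int|x|^sf<\infty$. ■

**Proof of Lemma 6** Let $w(x)=\varphi(\|\Phi(x)-f\|_{\mathcal H})$ and $Z=\int fw$, so that $k*(fw)=Zf$. Then

$$-\nabla J^n(f)=\frac1n\sum_iw(X_i)(\Phi(X_i)-f)$$

is an average of bounded, independent vectors of mean zero. Hence $\mathbb E\|\nabla J^n(f)\|_{\mathcal H}\le C/\sqrt n$.

Put $\lambda=\psi'(\sqrt{2K})$. It is positive because $\rho$ is strictly convex and $\psi'$ is nonincreasing. The function $\rho(x)-\lambda x^2/2$ is convex and nondecreasing on $[0,\sqrt{2K}]$. By (1), $J^n$ is therefore $\lambda$-strongly convex on the convex set of all $k*\nu$. Since $\nabla J^n(f_\sigma^n)=0$,

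$$\mathbb E\|f_\sigma^n-f\|_{\mathcal H}\le\lambda^{-1}\mathbb E\|\nabla J^n(f)\|_{\mathcal H}\le C/\sqrt n. \tag{13}$$

The distances $\|\Phi(x)-f\|_{\mathcal H}$ are at least $\sqrt K-\|f\|_{\mathcal H}>0$. The function $\varphi$ is bounded, and it is $C^1$ away from zero. So the numbers $w_i=\varphi(\|\Phi(X_i)-f_\sigma^n\|_{\mathcal H})$ satisfy

$$|w_i-w(X_i)|\le C\|f_\sigma^n-f\|_{\mathcal H}.$$

Let $V=\frac1n\sum_iw_i\Phi(X_i)$ and $U=\frac1n\sum_iw(X_i)\Phi(X_i)$. By (2), $f_\sigma^n=V/\|V\|_1$, and so

$$\|f_\sigma^n-f\|_1\le\frac2Z\|V-Zf\|_1\le C\|f_\sigma^n-f\|_{\mathcal H}+\frac2Z\|U-Zf\|_1.$$

For each $x$, the variable $U(x)$ is nonnegative, with mean $Zf(x)$ and variance at most $\varphi(0)^2K\,(k*f)(x)/n$. Hence

$$\mathbb E|U(x)-Zf(x)|\le C\min\left\{f(x),\sqrt{(k*f)(x)/n}\right\}.$$

Integrating over $x$ and using (13) proves the lemma. ■

**Proof of Lemma 9** Normalize the kernel so that $k=K(1-u)$, where $u(x)=1-e^{-|x|^2/(2\sigma^2)}$ and $K=(2\pi\sigma^2)^{-d/2}$. We take $K$ large. Constants in this proof depend only on $d$.

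*Step 1: concentration of the weights.* With $e_x=1-u(x)$, a direct calculation gives

$$\left\|\tfrac12(\Phi(x)+\Phi(-x))-\Phi(0)\right\|_{\mathcal H}^2=\tfrac K2(1-e_x)^2(e_x^2+2e_x+3)\le3Ku(x)^2. \tag{14}$$

Thus every even $h\in\mathcal H$ satisfies $|h(x)-h(0)|\le\sqrt{3K}\,u(x)\|h\|_{\mathcal H}$.

Let $\mathcal B$ be the convex set of even $g\in\mathcal H$ with $\|g-\Phi(0)\|_{\mathcal H}\le\sqrt K/4$. For $g\in\mathcal B$,

$$g(0)\ge3K/4,\qquad Ku/2\le g(0)-g\le3Ku/2.$$

The set $\{u\le1/K\}$ contains the ball of radius $\sigma\sqrt{2/K}$. Any density $f\in\mathcal B$ is at least $K/2$ on this set, so

$$\int_{\{u\le1/K\}}f\ge K^{-d/2}/C. \tag{15}$$

Write $p_{f,g}=fe^g/\int fe^g$. For any density $f\in\mathcal B$ and any $g\in\mathcal B$, we obtain

$$p_{f,g}\le CK^{d/2}e^{-Ku/2}f,\qquad\int u^2p_{f,g}\le2K^{-4/3}. \tag{16}$$

The second bound follows from the first by splitting the integral at $u=K^{-2/3}$.

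*Step 2: a self-reproducing density.* By (1), $T\nu=p_{f,f}$ with $f=k*\nu$. Let $m(\nu)=\int|x|\,d\nu$, and consider

$$\mathcal C=\{\nu\in\mathcal U:\ k*\nu\in\mathcal B,\ m(\nu)\le2\sigma+m(k)\}.$$

This set is convex and weakly compact, and it contains $\delta_0$. For $\nu\in\mathcal C$, (14) and (16) give

$$\|k*T\nu-\Phi(0)\|_{\mathcal H}\le\sqrt{6K}\,K^{-2/3}\le\sqrt K/4.$$

By (16), $T\nu\le f/2$ on $\{|x|>\sigma\}$, so $m(T\nu)\le\sigma+(m(\nu)+m(k))/2$. Thus $T$ preserves $\mathcal C$. The Schauder-Tychonoff theorem gives a self-reproducing $f\in\mathcal B$. It is radial, strictly decreasing in $|x|$, and has a finite first moment. Fix this $f$.

*Step 3: every minimizer lies in $\mathcal B$.* We have $1-J(g)=\exp(\Lambda(g)-K/2)$, where

$$\Lambda(g)=\log\int fe^g-\tfrac12\|g\|_{\mathcal H}^2.$$

The function $\Lambda$ is weakly sequentially upper semicontinuous, and it tends to $-\infty$ as $\|g\|_{\mathcal H}\to\infty$. So it has a maximizer. Let $g$ be any maximizer. Stationarity gives $g=k*p$ with $p=p_{f,g}$.

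By the Gibbs variational principle, every density $p'$ satisfies

$$\Lambda(k*p')\ge\tfrac12\int p'\,(k*p')-\int p'\log(p'/f),$$

with equality for $p'=p$. Hence $p$ maximizes the right side.

Now replace $p$ by its symmetric decreasing rearrangement $p^*$. All integrals below are finite, because $p$ and $p^*$ lie between positive multiples of $f$, and $\int f|\log f|<\infty$. The term $\int p\,(k*p)$ does not decrease, by Riesz's rearrangement inequality. The term $\int p\log p$ is unchanged. Finally,

$$\int p\log(K/f)=\int_0^K\left(\int_{\{f<t\}}p\right)\frac{dt}t$$

strictly decreases unless $p$ and $p^*$ give the same mass to every centered ball, which forces $p=p^*$. (For these rearrangement facts, see Lieb and Loss, 2001, Theorems 3.4 and 3.7.) Therefore $p=p^*$, and $g$ is radially decreasing.

By (1), $\Phi(0)$ is then the point of the form $\Phi(x)$ nearest to $g$. Using (15),

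$$e^{-\|g-\Phi(0)\|_{\mathcal H}^2/2}\ge1-J(g)\ge1-J(\Phi(0))=\int fe^{-Ku}\ge K^{-d/2}/C.$$

So $\|g-\Phi(0)\|_{\mathcal H}^2\le d\log K+C$, and $g\in\mathcal B$.

*Step 4: uniqueness.* At any $g\in\mathcal B$, the second derivative of $\Lambda$ in an even direction $h\ne0$ is

$$\operatorname{Var}_{p_{f,g}}(h)-\|h\|_{\mathcal H}^2\le\left(6K^{-1/3}-1\right)\|h\|_{\mathcal H}^2<0,$$

by (14) and (16). Thus $\Lambda$ is strictly concave on $\mathcal B$. Since $f\in\mathcal B$ is a stationary point and all maximizers lie in $\mathcal B$, it is the unique maximizer. ■
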